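# Uncoupled Learning in General-Sum Games: A $\sqrt n/T$ Barrier for Every Output Rule and an Exponential Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cautiously Adaptive Optimistic Hedge (CAOH) (Ha and Luo, 2026) has $O(\sqrt n\log d)$ regret in games with $n$ players and $d$ actions. Its average play therefore approaches coarse correlated equilibrium at the rate $O(\sqrt n\log d/T)$. A regret lower bound cannot show that this rate is optimal, because it constrains only the uniform average. Indeed, a coordinator that pools the same feedback converges exponentially fast. We ask whether uncoupled players can also beat $1/T$, and we prove that they cannot.

For every randomized uncoupled dynamics, there is a game in which every mixture of the played profiles has equilibrium gap $\Omega\big(\sqrt n\log d/(T\sqrt{\log(ndT)})\big)$. The same bound applies to a referee that reads all observations afterwards and outputs an arbitrary distribution. We assume $T\ge n\log d$, $n\ge\operatorname{polylog}(dT)$, and feedback with inverse-polynomial noise, which CAOH tolerates. CAOH is thus optimal up to a root-logarithmic factor. With two actions per player, uncoupled learning takes $\tilde\Theta(\sqrt n/\varepsilon)$ rounds down to $\varepsilon=2^{-n^{\Omega(1)}}$, whereas a coordinator needs only $O(n\log(1/\varepsilon))$. The proof uses the hardness of Brouwer fixed points to build an event on which every equilibrium puts mass, but which uncoupled play rarely visits.

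## 1 Introduction

In uncoupled learning, each player of a repeated game sees only its own loss vectors. If all regrets are at most $\mathcal R$ after $T$ rounds, the uniform average of the joint play is an $(\mathcal R/T)$-approximate coarse correlated equilibrium (CCE). A decade of work has reduced $\mathcal R$ from $O(\sqrt{T\log d})$ to $O(\sqrt n\log d)$, a bound attained by MORM (Soleymani and Piliouras, 2026) and by CAOH (Ha and Luo, 2026). Ha and Luo ask whether their algorithm is optimal.

A main reason to study self-play regret is convergence to equilibrium, and a regret lower bound would not settle the question in that sense. Regret may be incurred in a short initial phase, which can be dropped from the average. Non-uniform averages are often much faster in practice (Brown and Sandholm, 2019; Zhang et al., 2022). Centralized algorithms with the same feedback provably beat $1/T$. They reach $\tilde O(T^{-3/2})$ in zero-sum games (Karmarkar et al., 2026), and they converge exponentially in all games once $T$ exceeds a polynomial in $nd$ (Papadimitriou and Roughgarden, 2008). This leads to the following question:

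<p align="center"><i>Can uncoupled players find an equilibrium faster than their regret bounds suggest?</i></p>

**Contributions.** We show that they cannot, whatever is done with their play afterwards (Theorem 3.2). There are three consequences.

- **The rate of CAOH is optimal for equilibrium learning**, up to a factor $O(\sqrt{\log(ndT)})$. The players may have shared randomness and unlimited memory and computation, and they may signal to each other through their strategies.

- **Uncoupledness has an exponential cost, even for CCE.** In binary-action games, accuracy $2^{-n^{\Omega(1)}}$ takes a coordinator polynomially many rounds and uncoupled players $2^{n^{\Omega(1)}}$ rounds (Corollary 3.5).

- **Short-horizon hardness persists.** If a coordinator needs $N$ rounds to reach a small accuracy $\eta$, then adding polylogarithmically many players forces uncoupled learning to have error $\Omega(\eta N/T)$ at any given later horizon $T$ (Theorem 4.1).

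The theorem has two restrictions. The number of players must be at least polylogarithmic in $dT$, and the feedback must have finite precision. The noise may be as small as $2^{-n^{\Omega(1)}}$, and both upper bounds that we compare with hold under the same noise. We do not prove the lower bound for exact real-valued feedback.

## 2 Related work

**Fast rates in self-play.** Syrgkanis et al. (2015) obtained regret of order $T^{1/4}$ in general-sum games, and Daskalakis et al. (2021) made it polylogarithmic. Liu et al. (2026) and Abbadi et al. (2026) removed the dependence on $T$. MORM and CAOH have the best known dependence on $n$ and $d$. The lower bound of Dagan et al. (2026) concerns one algorithm, Optimistic Hedge with a constant step size.

**Lower bounds for general dynamics.** Daskalakis et al. (2011) and Tsuchiya (2026) prove lower bounds of order $1/T$ for the uniform average. For arbitrary outputs, the known bounds are query lower bounds of order $T^{-3/2}$, and they need the number of actions to grow polynomially with $T$ (Kornowski and Shamir, 2026; Wu and Fang, 2026). Since query lower bounds also apply to a coordinator, they cannot give our result. Table 1 compares these bounds.

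*Table 1: Lower bounds on the equilibrium gap after $T$ rounds. The first four use two players and exact feedback. Ours uses $n\ge\operatorname{polylog}(dT)$ players and finite precision.*

| Reference | Lower bound | Any output rule | Holds with two actions |
|---|---|---|---|
| Daskalakis et al. (2011) | $\Omega(1/T)$ | no | yes |
| Tsuchiya (2026), deterministic | $\Omega(\log d/T)$ | no | yes |
| Kornowski and Shamir (2026), deterministic | $\tilde\Omega(T^{-3/2})$ | yes | no |
| Wu and Fang (2026) | $\tilde\Omega(T^{-3/2})$ | yes | no |
| **This work** | $\Omega\Big(\frac{\sqrt n\log d}{T\sqrt{\log(ndT)}}\Big)$ | yes | yes |

**Uncoupledness and communication.** Our players have the same information as in the work on self-play above: they do not observe the others' actions. Daskalakis et al. (2011) call such dynamics strongly uncoupled. The distinction matters, because public actions form a broadcast channel, and polynomial communication suffices for correlated equilibrium (Hart and Mansour, 2010).

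**Hardness inherited from Nash equilibrium.** The closest idea to ours appears in Anagnostides et al. (2024) and Peng and Rubinstein (2024). They use the hardness of Nash equilibrium to show that sparse CCE of extensive-form and Bayesian games are hard to compute, which limits efficient no-regret learners. In normal form, sparsity arguments stop at $T=nd+1$ by Carathéodory's theorem. Our argument is unconditional and covers much longer horizons. It uses the fixed-point query lower bound of Babichenko (2016), which builds on Hirsch et al. (1989).

## 3 Problem setup, construction, and main results

### 3.1 Setup and notation

There are $n\ge2$ players with $d\ge2$ actions each and losses $\ell_i:[d]^n\to[0,1]$. The *gap* of a distribution $\sigma$ on $[d]^n$ is
$$
\operatorname{gap}(\sigma)=\max_{i\in[n],\,u\in[d]}\ \mathbb E_{a\sim\sigma}\big[\ell_i(a)-\ell_i(u,a_{-i})\big].
$$
A distribution with gap at most $\varepsilon$ is an $\varepsilon$-CCE. Lower bounds on this gap also apply to correlated and Nash equilibria.

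In round $t$, player $i$ chooses a mixed strategy $x_i^t$. We write $X^t$ for the product of these strategies and $\ell_i^t(u)=\mathbb E_{a\sim X^t}\ell_i(u,a_{-i})$ for the loss vector. Under *$b$-bit feedback*, player $i$ observes $\hat\ell_i^t$, which is $\ell_i^t$ plus independent uniform noise from $[-2^{-b},2^{-b}]$ in each coordinate. A lower bound in this model also covers randomized rounding and adversarial errors of the same size. Some limit on precision is customary for mixed-strategy queries (Babichenko, 2016), since one exact real answer can encode a whole payoff matrix (Hadiji et al., 2023).

We distinguish three roles. All of them know $n,d,T,b$ and a shared random seed $\omega$.

- In *uncoupled dynamics*, $x_i^t$ is an arbitrary measurable function of $\omega$ and $\hat\ell_i^1,\dots,\hat\ell_i^{t-1}$. Different players may use different functions.
- A *referee* sees all players' observations after round $T$ and outputs any distribution on $[d]^n$.
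- A *coordinator* sees all observations as they arrive, chooses all strategies, and outputs any distribution.

### 3.2 The betting game

The construction rests on the following known result.

**Fact 3.1 (Babichenko, 2016).** *There are constants $\lambda\ge1$, $\gamma\in(0,1)$ and $c_0>0$ such that the following holds for all sufficiently large $k$. Call $f:[0,1]^k\to[0,1]^k$ admissible if it is $\lambda$-Lipschitz in $\|\cdot\|_\infty$. No randomized algorithm with at most $2^{c_0k}$ evaluations of $f$ finds, for every admissible $f$ and with probability at least $2/3$, a point $z$ with $\|f(z)-z\|_\infty\le\gamma$.*

Fix an $m$-player *base game* $G$ with losses $\ell_i^G$, and a *cap* $H>1$. Set
$$
k=\lceil15b/c_0\rceil,\qquad K=\lceil32kb/\gamma^2\rceil,\qquad R=4K,\qquad s=\lceil256\lambda^2K^2R^2b\rceil. \tag{1}
$$

**Layers.** We add $K$ layers of players. Each layer has $k$ groups of $s$ players, so there are $Kks=O(b^{12})$ layer players in total. Their actions are $a_i\in\{-1,+1\}$, with duplicates if $d>2$. The *position* of layer $j$ is the vector $z_j(a)\in[-R,R]^k$ whose $r$th coordinate is $R$ times the average action of group $r$.

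Layer $j$ has an admissible map $f_j$. Let $\Pi$ be the projection onto $[0,1]^k$, let $\operatorname{clip}$ be the projection onto $[-1,1]^k$, and define the *displacement*
$$
g_j(z)=\operatorname{clip}\big(z-f_j(\Pi z)\big).
$$
This map is $2\lambda$-Lipschitz in $\|\cdot\|_\infty$ and satisfies
$$
z_r\,g_{j,r}(z)\ge-1,\qquad \|g_j(z)\|_\infty\ge\|\Pi z-f_j(\Pi z)\|_\infty. \tag{2}
$$
The first inequality holds because $g_{j,r}(z)$ has the sign of $z_r$ when $z_r\notin[0,1]$. The second holds because $f_j$ takes values in $[0,1]^k$.

**Bets.** Layer $j$ also has a *bet* $e_j$, which is one of the $2k$ signed coordinate vectors of $\mathbb R^k$. Let $\xi_j(z)=\frac12\langle e_j,g_j(z)\rangle\in[-\frac12,\frac12]$. Every action profile $a$ defines a *wealth* $W_j$ and a *stake* $\alpha_j$ through $W_0=1$ and
$$
\alpha_j=\frac{W_{j-1}}{H}\,\mathbf 1\{W_{j-1}<H\},\qquad W_j=W_{j-1}+H\alpha_j\,\xi_j(z_j(a)). \tag{3}
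$$
In words, the wealth is multiplied by $1+\xi_j$ until it reaches the cap. Hence $0<W_j\le3H/2$ and $\alpha_j\in[0,1]$. Define the event
$$
S=\{a:W_K(a)\ge1/4\}.
$$

**Losses.** The losses are
$$
\ell_i(a)=\begin{cases}\frac12+\frac12\,\alpha_j(a)\,a_i\,g_{j,r}(z_j(a))&\text{if $i$ is in group $r$ of layer $j$},\\[2pt] \mathbf 1\{a\in S\}\,\ell_i^G(a)&\text{if $i$ is a base player},\end{cases} \tag{4}
$$
where $\ell_i^G$ reads only the base players' actions. Any remaining players have zero loss.

**The role of fixed points.** In every approximate CCE, the incentives of layer $j$ force its stake-weighted displacement to have mean near zero. Every bet is then nearly fair, and $S$ has probability $\Omega(1/H)$. A layer could meet this condition by staying at a fixed point, where the wealth does not move. By Fact 3.1 it cannot find one, so the wealth fluctuates in every round that is actually played.

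**The role of uncoupledness.** The bet $e_j$ affects only later layers and the base players, so layer $j$ never learns it. If the bets are random, the wealth of each fixed round is therefore essentially a martingale. It reaches the cap with probability $O(1/H)$ and otherwise decays. The base players then see their game in only $O(T/H)$ rounds. A coordinator could send the layers back to $S$ as often as needed, but uncoupled base players have no way to request this.

### 3.3 Main results

**Theorem 3.2 (Lower bound for every output rule).** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$
T\ge n\log d,\qquad b\ge\log_2(ndT),\qquad n\ge Cb^{12}.
$$
*For all uncoupled dynamics with $b$-bit feedback and every referee, there is a game in which, with probability at least $9/10$, the referee's output $\sigma$ satisfies*
$$
\operatorname{gap}(\sigma)>\varepsilon_T:=\frac{c\sqrt n\,\log d}{T\sqrt b}.
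$$

In particular, reweighting the play does not help, even if the weights are chosen with knowledge of the game.

**Corollary 3.3 (All averages at once).** *Under the same assumptions, for all uncoupled dynamics there is a game in which, with probability at least $9/10$, every convex combination of $X^1,\dots,X^T$ has gap at least $\varepsilon_T/2$.*

For example, some player has regret $\Omega(\sqrt{n/b}\,\log d)$ on the second half of the horizon alone. The next proposition records that two known upper bounds survive the noise. Part (ii) is the method of Papadimitriou and Roughgarden (2008) with center-of-gravity cuts.

**Proposition 3.4 (Upper bounds in the same model).** *Under $b$-bit feedback:*

*(i) If $b\ge\log_2(ndT)$, the uniform average of CAOH has gap $O(\sqrt n\log d/T)$.*

*(ii) For $\varepsilon\in(0,1)$, a coordinator reaches gap $\varepsilon+2^{1-b}$ in $O(nd\log(2/\varepsilon))$ rounds.*

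**Corollary 3.5 (Exponential separation).** *There is a constant $c'>0$ such that the following holds for $d=2$ and all large $n$. Let $2^{-c'n^{1/12}}\le\varepsilon\le1/n$ and $b=\lceil4\log_2(1/\varepsilon)\rceil$. A coordinator finds an $\varepsilon$-CCE in $O(n\log(1/\varepsilon))$ rounds. For uncoupled dynamics with a referee, the number of rounds needed to succeed with probability $1/2$ is*
$$
\Omega\left(\frac{\sqrt n}{\varepsilon\sqrt{\log(1/\varepsilon)}}\right)\quad\text{and}\quad O\left(\frac{\sqrt n}{\varepsilon}\right).
$$

The last three statements are proved in Appendix D.

## 4 Analysis

Throughout, $ndT\le2^b$. The bets $e_1,\dots,e_K$ are drawn independently and uniformly, and we fix them by averaging at the end.

### 4.1 From long horizons to short horizons

Call a random game $G$ *$(N,\eta)$-hard* if every coordinator that uses fewer than $N$ rounds of $4b$-bit feedback outputs an $\eta$-CCE of $G$ with probability at most $1/20$.

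**Theorem 4.1 (Hardness persists).** *There is an absolute constant $C_0$ with the following property. Let $G$ be an $(N,\eta)$-hard random game with $m$ players and $d$ actions. Suppose that $T\ge N$, $n\ge m+C_0b^{12}$ and $\eta\le1/(C_0b^2)$. For all $n$-player uncoupled dynamics with $b$-bit feedback and every referee, there is a game in which*
$$
\operatorname{gap}(\sigma)>\frac{\eta N}{3000\,T}
$$
*with probability at least $9/10$.*

We take $C_0$ large enough that $Kks\le C_0b^{12}$ and $K\le C_0b^2$. Since $b\ge\log_2n\ge\log_2C_0$, we may also assume that $n\ge500$ and that Fact 3.1 applies in dimension $k$.

The base game comes from the next lemma, which is proved in Appendix C. The constant $c_1$ is that of Lemma A.2.

**Lemma 4.2 (A hard game for short horizons).** *Let $\theta=\sqrt{80b/m}$ and $N=\lfloor c_1^2\log d/(64\theta^2)\rfloor$. If $N\ge\log d$ and $mdN\le2^b$, then some random game with $m$ players and $d$ actions is $(N,\theta/8)$-hard.*

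**Proof (Theorem 3.2).** Take $m=\lfloor n/2\rfloor$ in Lemma 4.2. Then $N\le m\log d\le T$, so $mdN\le2^b$. For large $C$, we also have $N\ge\log d$, $n\ge m+C_0b^{12}$ and $\theta/8\le1/(C_0b^2)$. Theorem 4.1 gives a gap larger than
$$
\frac{\theta N}{24000\,T}=\Omega\Big(\frac{\log d}{\theta T}\Big)=\Omega\Big(\frac{\sqrt n\log d}{T\sqrt b}\Big).\qquad\blacksquare
$$

Theorem 4.1 follows from two properties of the event $S$. Call round $t$ *open* if $X^t(S)>2^{-4b}$, and *closed* otherwise. This depends only on the layer players, whose play does not depend on $G$.

**Lemma 4.3 (Every equilibrium puts mass on $S$).** *For all admissible maps, all bets and every base game, if $\operatorname{gap}(\sigma)\le1/(4KH)$, then $\sigma(S)\ge1/(6H)$.*

**Lemma 4.4 (Uncoupled play rarely visits $S$).** *Let $1<H\le2^b$. For all uncoupled dynamics, there are admissible maps $f_1,\dots,f_K$ such that fewer than $500T/H$ rounds are open with probability at least $49/50$.*

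**Proof (Theorem 4.1).** Set $H=500T/N\le2^b$ and $\varepsilon=\eta/(6H)=\eta N/(3000T)$. Choose the maps by Lemma 4.4.

Suppose that $\sigma$ has gap at most $\varepsilon$ in the betting game. Since $\eta\le1/K$, Lemma 4.3 gives $\sigma(S)\ge1/(6H)$. Let $\sigma'$ be the marginal of $\sigma(\cdot\mid S)$ on the base players. A deviation by a base player does not change whether $a\in S$. By (4), its gain under $\sigma$ is therefore $\sigma(S)$ times its gain under $\sigma'$ in $G$. So $\sigma'$ is an $\eta$-CCE of $G$.

We now describe a coordinator for $G$. It draws the bets and the seed, and simulates the layer players exactly for all $T$ rounds. If at least $N$ rounds are open, it gives up. Otherwise it simulates the remaining players. Because $X^t$ is a product distribution, the loss vector of a base player is $X^t(S)$ times its loss vector in $G$. The coordinator approximates this vector as follows.

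- In a closed round, it uses zero.
- In an open round, it plays the base players' strategies in $G$ and multiplies the $4b$-bit answer by $X^t(S)$.

It adds fresh $b$-bit noise to these approximations. Finally, it runs the referee and outputs $\sigma'$.

This coordinator uses fewer than $N$ rounds of $G$. Each approximated coordinate has error at most $2^{-4b}$, so Lemma A.1 couples the simulation with the real interaction except with probability $2^{-2b}$. Hardness of $G$ gives
$$
\Pr[\operatorname{gap}(\sigma)\le\varepsilon]\le\frac1{20}+\frac1{50}+2^{-2b}\le\frac1{10}.
$$
Some fixed choice of $G$ and of the bets satisfies the same bound. $\blacksquare$

### 4.2 Bets are fair at equilibrium

**Proof (Lemma 4.3).** Let $\varepsilon=1/(4KH)$, and take all expectations under $\sigma$. Fix a layer $j$, a group $r$ and a sign $u\in\{-1,+1\}$, and abbreviate $g=g_{j,r}(z_j(a))$.

Suppose that a player $i$ of this group switches to $u$. The stake $\alpha_j$ does not change, because it depends only on earlier layers. The position moves by at most $2R/s$, so $g$ changes by at most $4\lambda R/s\le1/R$. The bound on the gap therefore implies
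$$
\mathbb E\big[\alpha_j\,(a_ig-ug-1/R)\big]\le2\varepsilon .
$$
Average this inequality over the players of the group. The average of $a_ig$ is $z_{j,r}\,g/R$, which is at least $-1/R$ by (2). Using both values of $u$, we obtain
$$
\big|\mathbb E[\alpha_j\,g_{j,r}(z_j)]\big|\le2\varepsilon+\frac2R\,\mathbb E[\alpha_j]\qquad\text{for every }r.
$$
Since $H\alpha_j\le W_{j-1}$, substituting into (3) gives
$$
\mathbb E[W_j]\ge\Big(1-\frac1R\Big)\mathbb E[W_{j-1}]-H\varepsilon .
$$
Iterating from $W_0=1$ yields $\mathbb E[W_K]\ge1-K/R-KH\varepsilon=1/2$. On the other hand, $\mathbb E[W_K]\le\frac14+\frac{3H}2\sigma(S)$. Hence $\sigma(S)\ge1/(6H)$. $\blacksquare$

### 4.3 Wealth concentrates on few rounds

Let $\bar z_j^t=\mathbb E_{a\sim X^t}z_j(a)$ be the mean position of layer $j$ in round $t$. Let $B_j$ be the event that $\|g_j(\bar z_j^t)\|_\infty\le\gamma$ for some $t\le T$. Appendix B derives the following lemma from Fact 3.1.

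**Lemma 4.5 (No layer finds a fixed point).** *For all uncoupled dynamics, there are admissible maps $f_1,\dots,f_K$ with $\Pr[B_j]\le2^{-b}$ for every $j$.*

The square-root estimate in Step 2 below is the classical one from Kakutani's (1948) dichotomy for product measures.

**Proof (Lemma 4.4).** Choose the maps by Lemma 4.5 and let $B=\bigcup_jB_j$. Then $\Pr[B]\le K2^{-b}\le K/n\le1/100$.

Let $\mathcal F_j$ be generated by $\omega$, all the noise, and $e_1,\dots,e_j$. By (4), the losses of layers $1,\dots,j$ involve only the actions of these layers and the bets $e_1,\dots,e_{j-1}$. Since the dynamics are uncoupled, induction on $t$ shows that the entire play of these layers is $\mathcal F_{j-1}$-measurable. In particular, so are $\bar z_j^t$ and $B_j$.

Fix a round $t$ and define
$$
\bar W_0=1,\qquad \bar W_j=\bar W_{j-1}\big(1+\xi_j(\bar z_j^t)\big).
$$

*Step 1. The cap is rarely approached.* The bet $e_j$ is symmetric and independent of $\mathcal F_{j-1}$, so $\bar W$ is a positive martingale. The maximal inequality gives
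$$
\Pr\big[\max_j\bar W_j\ge H/2\big]\le2/H. \tag{5}
$$

*Step 2. The final wealth is usually small.* For $|x|\le1$ we have $\frac12(\sqrt{1+x}+\sqrt{1-x})\le1-x^2/8$. Outside $B_j$, it follows that
$$
\mathbb E\Big[\sqrt{1+\xi_j(\bar z_j^t)}\ \Big|\ \mathcal F_{j-1}\Big]\le1-\frac{\|g_j(\bar z_j^t)\|_2^2}{32k}\le1-\frac{\gamma^2}{32k}.
$$
Conditioning successively and using (1), we get $\mathbb E\big[\bar W_K^{1/2}\,\mathbf 1_{B^c}\big]\le e^{-b}\le1/H$. By Markov's inequality,
$$
\Pr\big[\bar W_K\ge1/8\text{ and }B^c\big]\le3/H. \tag{6}
$$

*Step 3. In the remaining case the round is closed.* Suppose that $\max_j\bar W_j<H/2$ and $\bar W_K<1/8$. Let $\rho=1/(4\lambda K)$. Actions are independent under $X^t$, so Hoeffding's inequality gives
$$
X^t\big(\|z_j-\bar z_j^t\|_\infty>\rho\text{ for some }j\big)\le2kK\,e^{-s\rho^2/(2R^2)}\le2kK\,e^{-8b}\le2^{-4b}.
$$
For every other profile, $|\xi_j(z_j)-\xi_j(\bar z_j^t)|\le\lambda\rho=1/(4K)$ for all $j$. Since $1+\xi_j\ge1/2$, induction on $j$ gives
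$$
W_j\le\Big(1+\frac1{2K}\Big)^j\,\bar W_j\le2\bar W_j<H .
$$
Such a profile never reaches the cap and has $W_K<1/4$, so it lies outside $S$. Thus round $t$ is closed.

By (5) and (6), the probability that round $t$ is open and $B$ does not occur is at most $5/H$. Summing over $t$ and applying Markov's inequality, the probability of at least $500T/H$ open rounds is at most $1/100+\Pr[B]\le1/50$. $\blacksquare$

## 5 Conclusion

Under finite-precision feedback, CAOH is a near-optimal uncoupled method for finding a CCE. Other update rules, other averages and central post-processing gain at most a root-logarithmic factor in the worst case, while coordination during play gains an exponential factor. Three questions remain open: whether the barrier holds with exact real-valued feedback, what the optimal rate is for a constant number of players, and whether the factor $\sqrt b$ can be removed. That factor comes only from Lemma 4.2, since Theorem 4.1 loses just a constant.

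## AI use statement

The results and the text were produced by an AI system (Claude). The proofs have not been independently verified.

## Appendix A. Basic lemmas

**Lemma A.1 (Noise hides small errors).** *Consider an interaction with $\beta$-bit feedback in which at most $M$ coordinates are observed in total. In a simulation of it, each true loss is replaced by an approximation before fresh noise is added. Suppose that, along the simulation, each approximation has expected absolute error at most $\Delta$. Then the two processes can be coupled, with the same game and seed, so that all observations agree except with probability $2^{\beta-1}M\Delta$.*

**Proof.** Two uniform distributions on intervals of length $2^{1-\beta}$ whose centers differ by $x$ have total variation distance at most $2^{\beta-1}|x|$. As long as the histories agree, couple the next observations maximally. Summing the probability of a first disagreement over the $M$ coordinates gives the bound. $\blacksquare$

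The following standard estimate is included for completeness.

**Lemma A.2 (Maximum of random walks).** *There is $c_1\in(0,1)$ such that the following holds for $d\ge2$ and $N\ge\log d$. If $Z_1,\dots,Z_d$ are independent sums of $N$ fair signs, then $\mathbb E\max_uZ_u\ge c_1\sqrt{N\log d}$.*

**Proof.** Let $Z=\max_{u\ge2}Z_u$. Jensen's inequality in $Z_1$ gives $\mathbb E\max_uZ_u=\mathbb E(Z-Z_1)_+\ge\mathbb E Z_+$.

Split the $N$ signs into $h=\max\{1,\lfloor\log_{16}d\rfloor\}\le N$ blocks of size at least $N/(2h)$. By the Paley–Zygmund inequality and symmetry, a block sum is at least half the square root of the block size with probability at least $3/32$. Hence each $Z_u$ is at least $\sqrt{Nh/8}$ with probability at least $16^{-h}\ge1/(16(d-1))$. So $Z\ge\sqrt{Nh/8}$ with probability at least $1-e^{-1/16}$, and $h\ge\frac12\log_{16}d$. $\blacksquare$

## Appendix B. Proof that no layer finds a fixed point

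**Proof (Lemma 4.5).** The probability of $B_j$ depends only on $f_1,\dots,f_j$, so we can choose the maps in order. Given $f_1,\dots,f_{j-1}$, consider the following procedure with oracle access to a candidate $f$ for $f_j$.

The procedure draws $\omega$ and $e_1,\dots,e_{j-1}$, and runs the players of layers $1,\dots,j$ for $T$ rounds. It computes the losses of earlier layers exactly. It estimates each loss coordinate in layer $j$ by averaging over $2^{10b}$ sampled action profiles, and each sample costs one evaluation of $f$. It then adds the feedback noise. At the end, it evaluates $f$ at the $T$ points $\Pi\bar z_j^t$ and reports any point $z$ among them with $\|f(z)-z\|_\infty\le\gamma$. It makes at most $2^{11b}+2^b$ evaluations.

Suppose that the procedure succeeded with probability more than $2^{-2b}$ for every admissible $f$. Then $2^{2b+1}$ independent repetitions would succeed with probability at least $1-e^{-2}>2/3$, using at most $2^{15b}\le2^{c_0k}$ evaluations. This contradicts Fact 3.1. We may therefore choose $f_j$ so that the success probability is at most $2^{-2b}$.

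By (2), the procedure succeeds whenever $B_j$ occurs in the simulation. Each estimate has expected absolute error at most $2^{-5b}$. Lemma A.1 with $M\le2^b$ couples the simulation with the real play except with probability $2^{-3b}$. Hence $\Pr[B_j]\le2^{-2b}+2^{-3b}\le2^{-b}$. $\blacksquare$

## Appendix C. A hard game for short horizons

The game reveals hidden random directions one at a time, as in the lower bound of Nemirovski (1994) for convex optimization. It selects the current direction by the exponential mechanism (McSherry and Talwar, 2007), so that no single player has much influence on the choice.

**Proof (Lemma 4.2).** The assumptions imply $2^{-b}\le\theta\le1/8$ and $b\ge12$. Let $\delta=e^{-10b}$ and $\kappa=m\theta/8$, so that $e^{-\kappa\theta}=\delta$.

Draw independent fair signs $v_{q,i}(u)$ for $q\in[N]$, $i\in[m]$ and $u\in[d]$. We call $v_q$ the $q$th *table*. Define
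$$
y_q(a)=\frac1m\sum_{i}v_{q,i}(a_i),\qquad \phi_q(a)=\min\big\{4\theta-y_q(a),\ y_1(a)-4\theta,\ \dots,\ y_{q-1}(a)-4\theta\big\}.
$$
For $J\le N$, let
$$
\pi^J(a)=\operatorname{softmax}\big(\kappa\phi_1(a),\dots,\kappa\phi_J(a)\big),\qquad \ell_i^{(J)}(a)=\frac12-\frac12\sum_{q\le J}\pi^J_q(a)\,v_{q,i}(a_i).
$$
The game $G$ has losses $\ell^G=\ell^{(N)}$, and we write $\pi=\pi^N$. The truncated losses $\ell^{(J)}$ depend only on the first $J$ tables.

If $y_q(a)\le4\theta$ for some $q$, then the first such index has $\phi_q(a)\ge0$. For such a profile,
$$
\sum_{q:\ \phi_q(a)\le-\theta}\pi_q(a)\le N\delta. \tag{7}
$$

*Step 1. One deviation profile is good for every table.* Let $u_i$ be the smallest action that maximizes $\sum_qv_{q,i}(u)$. By symmetry in $q$ and Lemma A.2,
$$
\mathbb E\,v_{q,i}(u_i)\ge c_1\sqrt{\log d/N}\ge8\theta .
$$
These variables are independent across players, and $e^{-m\theta^2/2}\le\delta$. Hoeffding's inequality shows that, with probability at least $1-N\delta$,
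$$
y_q(u)\ge7\theta\quad\text{for all }q. \tag{8}
$$

*Step 2. The deviations are profitable unless $y_N$ is large.* Assume (8), and let $y_N(a)\le\theta$. Changing one action moves each $\phi_q$ by at most $2/m$. It therefore changes each $\pi_q$ by a factor of at most $e^{4\kappa/m}=e^{\theta/2}$, and changes $\pi$ by at most $\theta$ in $\ell_1$ norm. It follows that
$$
\frac2m\sum_i\big[\ell_i^G(a)-\ell_i^G(u_i,a_{-i})\big]\ge\sum_q\pi_q(a)\big(y_q(u)-y_q(a)\big)-\theta .
$$
Every index with $y_q(a)\ge5\theta$ has $\phi_q(a)\le-\theta$. By (7), $\sum_q\pi_q(a)y_q(a)\le5\theta+N\delta$. Since $N\delta\le2^{-9b}\le\theta/2$, we get
$$
\frac1m\sum_i\big[\ell_i^G(a)-\ell_i^G(u_i,a_{-i})\big]\ge\frac\theta4. \tag{9}
$$

*Step 3. The last table stays hidden.* Fix a coordinator that uses fewer than $N$ rounds. Consider the simulation that answers round $J$ with $\ell^{(J)}$ in place of $\ell^G$. In this simulation, $X^J$ is independent of $v_J$, and the output $\sigma$ is independent of $v_N$. Hoeffding's inequality, applied to each fixed profile, gives
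$$
\mathbb E\,X^J(y_J>\theta)\le\delta,\qquad \mathbb E\,\sigma(y_N>\theta)\le\delta. \tag{10}
$$

Suppose that $y_J(a)\le\theta$, and let $a'$ differ from $a$ in at most one action. Then $y_J(a')\le\theta+2/m\le3\theta$, so $\phi_q(a')\le-\theta$ for all $q>J$. The distribution $\pi^J$ is $\pi$ conditioned on $q\le J$, so (7) gives $|\ell_i^G(a')-\ell_i^{(J)}(a')|\le N\delta$.

Together with (10), this shows that each simulated coordinate has expected error at most $2N\delta$. By Lemma A.1, the simulation agrees with the real interaction except with probability
$$
2^{4b-1}\cdot mdN\cdot2N\delta\le2^{-4b}.
$$
Markov's inequality and (10) then show that the real output satisfies $\sigma(y_N>\theta)\le2^{-5b}$, except with probability $2^{-4b}+2^{-5b}$.

When this bound and (8) both hold, (9) gives $\operatorname{gap}(\sigma)\ge\theta/4-2\cdot2^{-5b}>\theta/8$. The total failure probability is at most $N\delta+2^{-4b}+2^{-5b}\le1/20$. $\blacksquare$

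## Appendix D. Upper bounds and corollaries

In this appendix, observations are clipped to $[0,1]$, which does not increase their error. Let
$$
\hat r^t_{i,u}=\langle x_i^t,\hat\ell_i^t\rangle-\hat\ell_i^t(u)\in[-1,1].
$$
For every probability vector $w$ on the rounds,
$$
\Big|\operatorname{gap}\Big(\sum_tw_tX^t\Big)-\max_{i,u}\sum_tw_t\hat r^t_{i,u}\Big|\le2^{1-b}. \tag{11}
$$

**Proof (Proposition 3.4(i)).** We follow Section 4 of Ha and Luo (2026) and use its notation and numbering, with $\beta=128\sqrt n$ and $\Lambda_d=16(1+\log d)$. Compute their quantities $P_i$, $Q_i$ and $D_i$ from the observed losses, and let $P=\max_iP_i$ and $Q=\max_iQ_i$.

Their Lemmas 4.1–4.3 and 4.7 hold for arbitrary loss sequences in $[0,1]^d$. In particular,
$$
\beta^2Q\le2\Lambda_d+3P,\qquad \Big(1-\frac{13}{\beta^2}\Big)P_i\le\frac{17}{8\beta^2}+51Q_i+4\sqrt{Q_i}\,D_i .
$$
The proof of their Lemma 4.8 bounds the second differences of the true losses of player $i$. It uses only that the opponents run CAOH on some sequences in $[0,1]^d$. The noise adds at most $4\cdot2^{-b}\sqrt T\le1$ to that bound, so
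$$
D_i\le\tfrac{38}5\sqrt{(n-1)P}+4(n-1)\sqrt Q+1 .
$$
The extra term contributes at most $4\sqrt Q\le16Q+\frac14$. The AM–GM step in their Lemma 4.4 now gives $P\le1+1024nQ$. Therefore $P\le1+\Lambda_d/8+3P/16$, and $P\le\Lambda_d/4$ because $\Lambda_d\ge16$.

From this inequality, their Lemmas 4.1–4.3 bound the regret on the observed losses by $5120\sqrt n\log d$, exactly as in their main proof. Applying (11) with uniform weights finishes the proof. $\blacksquare$

**Proof (Proposition 3.4(ii)).** Let $Y_0$ be the simplex over pairs $(i,u)$. In round $t$, let $y^t$ be the centroid of $Y_{t-1}$ and play $x_i^t\propto(y^t_{i,u})_u$. Then $\langle\hat r^t,y^t\rangle=0$. If $\hat r^t=0$, output $X^t$. Otherwise set $Y_t=\{y\in Y_{t-1}:\langle\hat r^t,y\rangle\ge0\}$.

A cut through the centroid keeps at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). After $T>3nd\log(2/\varepsilon)$ rounds, the relative volume of $Y_T$ is thus less than $(\varepsilon/2)^{nd}$.

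Suppose that no mixture of the vectors $\hat r^t$ has all coordinates at most $\varepsilon$. By the minimax theorem, some $y^\star\in Y_0$ satisfies $\langle\hat r^t,y^\star\rangle>\varepsilon$ for all $t$. Then $Y_T$ contains $(1-\varepsilon/2)y^\star+(\varepsilon/2)Y_0$, which contradicts the volume bound. So such a mixture exists, and (11) bounds its gap. $\blacksquare$

**Proof (Corollary 3.3).** Apply Theorem 3.2 to the referee that outputs the mixture minimizing $\max_{i,u}\sum_tw_t\hat r^t_{i,u}$. By (11), its gap exceeds that of any other mixture by at most $2^{2-b}\le4/(ndT)$. This is at most $\varepsilon_T/2$ when $C$ is large. $\blacksquare$

**Proof (Corollary 3.5).** For large $n$, every horizon $T=O(\sqrt n/\varepsilon)$ satisfies $2nT\le\varepsilon^{-4}\le2^b$, and $2^{1-b}\le\varepsilon/2$. Both upper bounds therefore follow from Proposition 3.4.

For the lower bound, choose $c'$ small enough that $n\ge Cb^{12}$, and let $T=\lfloor c\sqrt{n/b}\,(\log2)/\varepsilon\rfloor$. For large $n$ we have $T\ge n$ and $\varepsilon_T\ge\varepsilon$. By Theorem 3.2, $T$ rounds do not suffice. $\blacksquare$
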